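\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\cat}[1]{\mathcal{#1}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\TVCSP}{\mathrm{TVCSP}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\absorbs}{\trianglelefteq}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\dom}{dom}

\title{A Short Proof of the Dichotomy for\\ Tropical Valued Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
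\maketitle

\begin{abstract}
The tropical valued constraint satisfaction problem (TVCSP) asks for the least possible maximum of finitely many shifted costs. Fujii, Iwamasa and Kimura showed that, for a fixed finite language on a finite domain, it is in P if the language has a suitable Siggers polymorphism, and NP-hard otherwise. Their theorem contains the CSP dichotomy of Bulatov and Zhuk, and their proof relies on it. We give a short proof which does not. The algorithm lifts solutions through one minimal congruence at a time, and its analysis rests on subalgebras in which certain joins of congruences can be computed locally. Besides the classical hardness criterion, we import only the absorption and cyclic term theorems of Barto and Kozik and two facts from the theory of Hobby and McKenzie.
\end{abstract}

\section{Introduction}

\subsection{Background}
\label{subsec:background}

Let $\Gamma$ be a finite set of relations on a nonempty finite set $D$. The \emph{constraint satisfaction problem} $\CSP(\Gamma)$ asks whether given variables can take values in $D$ so that given tuples of them fall into given members of $\Gamma$. A \defemph{polymorphism} of $\Gamma$ is an operation on $D$ under whose coordinatewise action each member of $\Gamma$ is closed. A $4$-ary operation is \defemph{Siggers} if it obeys the identity $f(y,x,y,z)=f(x,y,z,x)$. Bulatov \cite{Bul17} and Zhuk \cite{Zhu20} proved that a Siggers polymorphism puts $\CSP(\Gamma)$ in P. NP-completeness in the remaining case had been known before.

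Fujii, Iwamasa and Kimura \cite{FIK21} introduced an optimisation version. Put $\Rbar=\mathbb{R}\cup\{\pm\infty\}$. A $k$-ary \defemph{$\Rbar$-valued relation} is a function $\rho\colon D^k\to\Rbar$. As in their complexity analysis, all finite values are rational. Given a finite set $\cat{D}$ of such relations, an instance $I$ of $\TVCSP(\cat{D})$ has a finite set $V$ of variables and a finite set $\cat{C}$ of triples $(k,\sigma,\rho)$. Here $\rho\in\cat{D}$ is $k$-ary, and $\sigma\colon V^k\to\mathbb{Q}\cup\{\pm\infty\}$ is presented by its values on $\dom\sigma=\{\mathbf{x}\mid\sigma(\mathbf{x})<\infty\}$. The task is to compute
\[
\Opt(I)=\min_{s\colon V\to D}\ \sup_{(k,\sigma,\rho)\in\cat{C}}\ \sup_{\mathbf{x}\in V^k}\bigl(\rho(s(\mathbf{x}))-\sigma(\mathbf{x})\bigr).
\]
The difference $u-w$ is $-\infty$ if $u=-\infty$ or $w=\infty$; failing that, it is $\infty$ if $u=\infty$ or $w=-\infty$. For $f\colon D^n\to D$, the pair $(f,0)$ is an \defemph{$\Rbar$-valued polymorphism} of $\cat{D}$ if
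\begin{equation}
\label{eqn:polymorphism}
\rho(f(\mathbf{d}_1,\dots,\mathbf{d}_n))\leq\max\{\rho(\mathbf{d}_1),\dots,\rho(\mathbf{d}_n)\}
\end{equation}
for all $\rho\in\cat{D}$ and all tuples $\mathbf{d}_i$ of the appropriate length. The main theorem of \cite{FIK21} says that $\TVCSP(\cat{D})$ is in P if \eqref{eqn:polymorphism} holds for some Siggers operation, and is NP-hard otherwise.

\begin{example}
Encode each member of $\Gamma$ by the function which is $0$ on it and $\infty$ elsewhere, and let $\sigma$ also take values in $\{0,\infty\}$. Then $\Opt(I)\leq0$ expresses satisfiability, and \eqref{eqn:polymorphism} says that $f$ is a polymorphism of $\Gamma$. So the tractability theorem of Bulatov and Zhuk is a special case.
\end{example}

The proof in \cite{FIK21} is a brief reduction to this special case, and nearly all of its difficulty lies in the theorem it cites. It is that part which has to be simplified.

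\subsection{Our results}

We prove the theorem of \cite{FIK21} in full (Theorem~\ref{thm:TVCSP}), including the tractability of CSPs with a Siggers polymorphism. The imported results are stated in Theorems~\ref{thm:imported} and~\ref{thm:classical}. All of them predate the CSP dichotomy.

The algorithm is an induction on the algebras allowed as domains. We may assume that a largest one has a least nonzero congruence $\mu$, and that instances can be solved modulo $\mu$. If $\mu$ is not abelian, we enforce local consistency and delete the tuples which do not extend to a solution modulo $\mu$. If $\mu$ is abelian, we sort the variables into classes and solve linear equations for each class separately. In both cases, an instance which survives has a solution.

Both correctness proofs take a minimal \emph{stable} subalgebra, or a minimal family of them. Stability is defined by one equation between joins of congruences. It is inherited by absorbing subalgebras and by suitable congruence blocks (Proposition~\ref{prop:descent}), and it yields an exchange property (Proposition~\ref{prop:exchange}) which controls how such blocks interact. No coloured graphs, bridges, crucial instances, centres or algorithms for few subpowers are needed.

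\paragraph{Related work.}
Factoring the largest domains by their least congruences, and grouping variables by centralisers, is Bulatov's plan \cite{Bul17,Bul20}. Descending through absorbing subalgebras and congruence blocks goes back to Barto and Kozik \cite{BK14} and Zhuk \cite{Zhu20}. The closest precursor of Section~\ref{sec:stable} is Zhuk's simplified proof \cite{Zhu24}, from which we take the idea of using congruences of the original algebra throughout the descent. Our exchange property does the job of his result that empty intersections produce bridges. The path and loop arguments for absorption are due to Barto and Kozik, and Lemma~\ref{lem:absorption}(3) is the argument of Baker and Pixley \cite{BP75}. The algebra of Lemma~\ref{lem:defect} comes from commutator theory \cite{FM87}, and Willard \cite{Wil} has studied it in a generality which covers ours. The list in Lemma~\ref{lem:list} resembles the compact representations of Bulatov and Dalmau \cite{BD06}. The reduction between the TVCSP and the CSP is that of \cite{FIK21}. Our contribution is the definition of stability by an equation and the short lifting proofs built on it.

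Zhuk \cite{Zhu26} has recently given another proof of the CSP dichotomy, through symmetric terms and supernilpotent Maltsev algebras, and Bodirsky \cite{Bod26} has deduced fixed-parameter tractability from it. Their algorithms are universal, whereas ours depends on the language, as does the exponent of its running time. The paper \cite{Zhu26} also reports a note by Anthropic announcing a simple algorithm \cite{Ant26}, and an announcement by Peng and Wu. We have not seen these two texts, so we cannot compare our proof with theirs or exclude an overlap.

\paragraph{Outline.}
Section~\ref{sec:algebras} collects the algebraic tools, and Section~\ref{sec:stable} develops stable subalgebras. Section~\ref{sec:lifting} proves the two lifting results. Section~\ref{sec:dichotomy} turns them into an algorithm and derives the dichotomy.

\section{Algebras}
\label{sec:algebras}

Fix $p\geq2$. An \defemph{algebra} will be a nonempty finite set with one $p$-ary operation $c$ satisfying
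\[
c(x,\dots,x)=x\quad\text{and}\quad c(x_1,\dots,x_p)=c(x_2,\dots,x_p,x_1).
\]
We write $B\leq A$ for a (nonempty) subalgebra. Singletons and congruence blocks are subalgebras. The least congruence is denoted by $0$. A \defemph{monolith} is a nonzero congruence contained in all nonzero congruences. A \defemph{polynomial} is a term operation with some arguments fixed. A subalgebra of a product is \defemph{subdirect} if it projects onto each factor. A subdirect subalgebra of $A\times B$ is \defemph{linked} if it is connected as a bipartite graph.

A subalgebra $B$ \defemph{absorbs} $A$, written $B\absorbs A$, if some term $t$ takes a value in $B$ whenever all its arguments but at most one lie in $B$. We call $A$ \defemph{absorption-free} if no proper subalgebra absorbs it. By substituting terms into one another, one sees that finitely many absorptions have a common witness and that $\absorbs$ is transitive. Absorption passes to images and preimages under surjective homomorphisms, to finite products, and to nonempty intersections with a subalgebra. Consequently:
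\begin{itemize}
\item minimal absorbing subalgebras are absorption-free, and any two are equal or disjoint;
\item quotients of absorption-free algebras are absorption-free;
\item surjective homomorphisms take minimal absorbing subalgebras to minimal absorbing subalgebras.
\end{itemize}

For a reflexive $\Phi\leq A^2$, the \defemph{centraliser} $Z(\Phi)$ consists of the pairs $(a,b)$ such that
\[
t(a,\bu)=t(a,\bv)\iff t(b,\bu)=t(b,\bv)
\]
for all terms $t$ and all tuples $\bu,\bv$ related coordinatewise by $\Phi$. Since $\Phi$ is reflexive, polynomials may be used in place of terms, and so $Z(\Phi)$ is a congruence. A congruence $\mu$ is \defemph{abelian} if $\mu\leq Z(\mu)$. The algebra $A$ is abelian if its congruence $A^2$ is.

An algebra is \defemph{affine} if it has an abelian group structure for which $x-y+z$ is a term operation and $c(x_1,\dots,x_p)=h(x_1+\dots+x_p)$ with $h$ an endomorphism. Then $ph=\mathrm{id}$, so $h$ is an automorphism, and any element may be taken as the zero. The subalgebras are the cosets of subgroups $L$ with $hL=L$. Subalgebras, quotients and finite powers are affine by means of the same term. Affine algebras are absorption-free: if $\sum_i h_ix_i$ witnesses $B\absorbs A$ and we take the zero in $B$, then each $a=\sum_i h_ia$ is in $B$.

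\begin{theorem}
\label{thm:imported}
The following hold for algebras in the above sense.
\begin{enumerate}
\item \textup{(Absorption theorem \cite{BK12}.)} If $A$ and $B$ are absorption-free, then the only linked subdirect subalgebra of $A\times B$ is $A\times B$.
\item \textup{(\cite{HM88}; see also \cite{BKS15}.)} Abelian algebras are affine.
\item \textup{(\cite[Theorems 2.8 and 5.7, Lemmas 4.15 and 4.17]{HM88}.)} Let $\mu$ be a minimal nonzero congruence which is not abelian. There are a two-element set $N$ inside a block of $\mu$ and a binary polynomial which restricts to a semilattice operation on $N$. Moreover, any two distinct $\mu$-related elements are mapped onto $N$ by a unary polynomial.
\end{enumerate}
\end{theorem}

\begin{lemma}
\label{lem:absorption}
\leavevmode
\begin{enumerate}
\item If $E\leq A^2$ is subdirect and absorbs a reflexive $Q\leq A^2$, then $E$ contains a loop $(a,a)$.
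\item Two minimal absorbing subalgebras of $Q\leq A_1\times\dots\times A_j$ with the same projection to each factor are equal.
\item Let $Q\leq\prod_iA_i$, and let one $n$-ary term witness $D_i\absorbs A_i$ for all $i$. If any $n-1$ or fewer of the conditions $q_i\in D_i$ are met by some $q\in Q$, then so are all of them together.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The digraph $E$ has a closed walk, say of length $l\geq1$ at $a$. Let the absorbing term $t$ be $n$-ary. For $i=1,\dots,n$, traverse this walk $n$ times, pausing at $a$ for one step after the $i$-th round. The pauses occur at different times, so $t$ turns these $n$ walks into a closed $E$-walk of length $nl+1$ at $a$. Hence $E$ has closed walks of all large lengths, among them a power of $p$. A closed walk $(x_i)$ of length $pj$ yields the closed walk $(c(x_i,x_{i+j},\dots,x_{i+(p-1)j}))_i$ of length $j$. Iterating gives a loop.

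(2) Call them $D$ and $D'$. By induction we may take $j=2$. Let $X$ and $Y$ be their common projections, and put $Q_0=Q\cap(X\times Y)$. The relation $D\circ D'^{-1}\leq X^2$ is subdirect and absorbs the reflexive relation $Q_0\circ Q_0^{-1}$. By (1), $D$ meets $D'$, so $D=D'$.

(3) Use induction on the number of conditions. Given at least $n$ conditions, choose for $i=1,\dots,n$ a tuple meeting all of them except possibly the $i$-th, and apply the term.
\end{proof}

\begin{lemma}
\label{lem:centralise}
Let $\pi\colon R\to A$ be a surjective homomorphism with kernel $\eta$. Let $\delta$ and $\tau$ be congruences of $R$ with
\begin{equation}
\label{eqn:perspective}
\delta\wedge\tau=\delta\wedge\eta\neq\delta.
\end{equation}
Then $\Phi=\pi(\delta)\leq A^2$ is reflexive, symmetric and different from $0$, and $\pi(\tau)\subseteq Z(\Phi)$. If in addition $A$ has a non-abelian monolith containing $\Phi$, then $\tau\leq\eta$.
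\end{lemma}
\begin{proof}
The properties of $\Phi$ are clear. Let $r\mathrel\tau r'$ and $\bu\mathrel\delta\bv$. The pairs $(t(r,\bu),t(r,\bv))$ and $(t(r',\bu),t(r',\bv))$ lie in $\delta$, and one lies in $\tau$ if and only if the other does. By \eqref{eqn:perspective} the same holds for $\eta$, so $\pi(\tau)\subseteq Z(\Phi)$.

For the last claim, take $N=\{a,b\}$ from Theorem~\ref{thm:imported}(3), with $a\cdot a=a\cdot b=b\cdot a=a$ and $b\cdot b=b$. Unary polynomials preserve $\Phi$, so $(a,b)\in\Phi$. As $a\cdot a=a\cdot b$ but $b\cdot a\neq b\cdot b$, we have $(a,b)\notin Z(\Phi)$. Thus $Z(\Phi)$ does not contain the monolith, and must be $0$.
\end{proof}

\section{Stable subalgebras}
\label{sec:stable}

Let $B\leq R$. For a congruence $\alpha$ of $R$, write $\alpha|_B$ for $\alpha\cap B^2$. We say that $\alpha$ \defemph{collapses} $B$ if $\alpha|_B=B^2$, and denote the least such congruence by $\delta_B$. A \defemph{cut} of $B$ is a maximal congruence of $R$ which does not collapse $B$. Congruences $\alpha$ and $\beta$ are \defemph{independent} (on $B$) if each block of $\alpha|_B$ meets each block of $\beta|_B$.

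\begin{definition}
The subalgebra $B$ is \defemph{stable} in $R$ if
\[
(\alpha\vee\beta)|_B=\alpha|_B\vee\beta|_B
\]
for all congruences $\alpha,\beta$ of $R$ with $\alpha\leq\delta_B$.
\end{definition}

In other words, if two elements of $B$ are joined in $R$ by a path of $\alpha$-steps and $\beta$-steps, then they are joined by such a path in $B$. Clearly $R$ is stable in itself.

\begin{lemma}
\label{lem:cut}
Let $B$ be stable in $R$ and absorption-free, let $\tau$ be a cut of $B$, and let $\alpha$ be a congruence of $R$. Exactly one of the following holds.
\begin{enumerate}
\item $\alpha$ is independent of $\tau$.
\item $\alpha|_B\leq\tau|_B$.
\end{enumerate}
In the second case $\alpha\wedge\delta_B\leq\tau$, and some cut $\tau'\geq\alpha$ satisfies $\tau'\wedge\delta_B=\tau\wedge\delta_B$.
\end{lemma}
\begin{proof}
The cases exclude each other because $\tau|_B$ has at least two blocks. By stability, $(\alpha\wedge\delta_B)\vee\tau$ restricts to $\alpha|_B\vee\tau|_B$. If this congruence collapses $B$, then the image of $B$ in $B/\alpha\times B/\tau$ is linked, and the absorption theorem gives independence. Otherwise $\alpha\wedge\delta_B\leq\tau$ by the maximality of $\tau$, which is the second case.

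In that case $(\tau\wedge\delta_B)\vee\alpha$ restricts to $\tau|_B$, so it lies below a cut $\tau'$. Since $\tau|_B\leq\tau'|_B$, the cut $\tau'$ is not independent of $\tau$. The first paragraph now gives $\tau'\wedge\delta_B\leq\tau$.
\end{proof}

\begin{proposition}
\label{prop:descent}
Let $B$ be stable in $R$. A subalgebra $B'\leq B$ is stable in $R$ in either of the following cases.
\begin{enumerate}
\item $B'\absorbs B$.
\item $B$ is absorption-free and $B'$ is a block of $\tau|_B$ for a cut $\tau$ of $B$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\alpha\leq\delta_{B'}$, and let $u,v\in B'$ be related by $\alpha\vee\beta$. Since $\delta_{B'}\leq\delta_B$, a path of $\alpha$-steps and $\beta$-steps joins them in $B$. We must find one in $B'$.

(1) Let $t$ witness the absorption. In $t(v,\dots,v,w,u,\dots,u)$, let $w$ run along the path, in each position in turn. This gives a path from $u$ to $v$ in $B'$.

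(2) Here $\alpha\leq\tau$. If also $\beta|_B\leq\tau|_B$, the path never leaves $B'$. So by Lemma~\ref{lem:cut} we may assume that $\beta$ is independent of $\tau$. Put $C=B/\beta$ and $H=B/\tau$, and define
\[
\Psi=\bigl\{\,((a/\beta,a'/\beta),\,a/\tau)\mid(a,a')\in\alpha|_B\,\bigr\}\leq C^2\times H.
\]
Let $\Phi$ be the projection of $\Psi$ to $C^2$. It is reflexive, and a $\Phi$-path leads from $u/\beta$ to $v/\beta$.

Take a minimal absorbing subalgebra $E$ of $\Phi$, with witness $t$. As $C$ is absorption-free, $E$ is subdirect in $C^2$, so it has a loop by Lemma~\ref{lem:absorption}(1). Its loops absorb the diagonal, which is isomorphic to $C$, and hence $E$ is reflexive. By independence, $\Psi$ relates each loop to all of $H$. So $\Psi\cap(E\times H)$ is subdirect and linked, and the absorption theorem gives $E\times H\subseteq\Psi$. In particular, every edge of $E$ is the image of an $\alpha$-related pair in $B'$.

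For $(b,b')\in\Phi$, the elements $t(b',\dots,b',b,\dots,b)$ form an $E$-path from $b$ to $b'$. Thus an $E$-path leads from $u/\beta$ to $v/\beta$. Lift its edges to $B'$ and join the lifts by $\beta$-steps.
\end{proof}

The next result lets us pass from dependence on several coordinates to a relationship of the form \eqref{eqn:perspective} with one of them. We write $\eta\prec\theta$ if $\theta$ covers $\eta$ in the congruence lattice.

\begin{proposition}[Exchange]
\label{prop:exchange}
Let $B$ be stable in $R$ and absorption-free, and let $\tau$ be a cut of $B$. Let $\gamma$ and $\eta_i\prec\theta_i$ $(i\in J)$ be congruences of $R$ with $\gamma\leq\theta_i$ for all $i$. Suppose that $\gamma$ is independent of $\tau$, but $\gamma\wedge\bigwedge_i\eta_i$ is not. Then there are $i\in J$ and a congruence $\delta\leq\gamma\wedge\delta_B$ with
\[
\delta\wedge\tau=\delta\wedge\eta_i\neq\delta.
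\]
\end{proposition}
\begin{proof}
Choose a minimal $B'\leq B$ which is stable in $R$ and such that every block of $\gamma|_{B'}$ maps onto $H=B/\tau$. Since $H$ is absorption-free, the latter property passes to absorbing subalgebras. It also passes to unions of blocks of $\gamma|_{B'}$. By Proposition~\ref{prop:descent}, $B'$ is therefore absorption-free and has no cut above $\gamma$. So $\delta=\delta_{B'}$ satisfies $\delta\leq\gamma\wedge\delta_B$.

As $B'$ maps onto $H$, the congruence $\tau$ is a cut of $B'$. The restriction of $\gamma\wedge\bigwedge_i\eta_i$ to $B$ lies in $\tau$, so some $\eta_i$ does not collapse $B'$. Choose a cut $\beta\geq\eta_i$ of $B'$. It is not independent of $\tau$ on $B'$, for otherwise a block of $\beta|_{B'}$ would contradict minimality. Applying Lemma~\ref{lem:cut} in both directions, we get $\delta\wedge\tau=\delta\wedge\beta\neq\delta$.

Finally, $\delta\leq\theta_i$ and $\delta\not\leq\beta$. Hence $\beta\wedge\theta_i=\eta_i$, and so $\delta\wedge\beta=\delta\wedge\eta_i$.
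\end{proof}

\section{Lifting solutions through a monolith}
\label{sec:lifting}

Throughout this section, $A$ is an algebra with a monolith $\mu$.

\subsection{Non-abelian monoliths}
\label{subsec:nonabelian}

Consider a finite set $V$ of variables, with an algebra $A_x$ for each $x\in V$. Put $M=\{x\mid A_x=A\}$. Let $\mu_x=\mu$ for $x\in M$, and $\mu_x=0$ otherwise. A bar will denote reduction modulo the $\mu_x$.

\begin{proposition}
\label{prop:nonabelian}
Suppose that $\mu$ is not abelian and that no $\bar A_x$ has a quotient isomorphic to $A$. Let $k\geq3$ be such that one term of arity at most $k$ witnesses all absorptions between subalgebras of the $A_x$. Let $S\leq\prod_{x\in V}\bar A_x$ and $R_U\leq\prod_{x\in U}A_x$, for $U\subseteq V$ with $|U|\leq k$, satisfy $R_{\{x\}}=A_x$ and
\begin{equation}
\label{eqn:consistent}
\pr_TR_U=R_T\quad(T\subseteq U),\qquad\pr_US=\bar R_U.
\end{equation}
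Then some $a\in\prod_xA_x$ has $a|_U\in R_U$ for all $U$.
\end{proposition}
\begin{proof}
Among the families of stable subalgebras $B\leq S$ and $B_U\leq R_U$ which satisfy \eqref{eqn:consistent} in place of $S$ and $R_U$, choose a minimal one. Write $B_x$ for $B_{\{x\}}$. For $y\in U\cap M$, let $\eta_y\prec\theta_y$ be the kernels of the maps from $R_U$ onto $A_y$ and $\bar A_y$.

\emph{Step 1: $B$ and all $B_U$ are absorption-free.}
Start with $D_x=B_x$ for all $x$. We shall replace each $D_x$ in turn by a minimal absorbing subalgebra of $B_x$, keeping every $B_U\cap\prod_{y\in U}D_y$ nonempty.

To treat $x$, let $Q$ be the algebra of families $(q^U\in B_U)_{U\ni x}$ whose members agree at $x$, and consider the conditions $q^U_y\in D_y$. Any $k-1$ of them involve, together with $x$, a set $T$ of at most $k$ variables. They can be met by taking $b\in B_T\cap\prod_{y\in T}D_y$ and extending each $b|_{T\cap U}$ to a member of $B_U$. By Lemma~\ref{lem:absorption}(3), all the conditions can be met at once. The families meeting them absorb $Q$, so their values at $x$ absorb $B_x$. Choose the new $D_x$ inside this set of values.

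At the end, $B$ meets $\prod_x\bar D_x$, again by Lemma~\ref{lem:absorption}(3). Choose minimal absorbing subalgebras of $B$ and of $B_U$ inside $\prod_x\bar D_x$ and $\prod_{x\in U}D_x$ respectively. Their projections to single coordinates are the $\bar D_x$ and the $D_x$. By Lemma~\ref{lem:absorption}(2), applied in $B_T$ and in $\bar B_U$, they satisfy \eqref{eqn:consistent}. They are stable, so by minimality they equal $B$ and $B_U$.

\emph{Step 2: $B$ is a singleton.}
Otherwise some $\bar B_x$ is not a singleton. Choose a cut $\tau$ of $B$ above $\ker\pr_x$ and a block $B'$ of $\tau|_B$, and put
\[
B'_U=\{b\in B_U\mid\bar b\in\pr_UB'\}.
\]
We shall show that this smaller family contradicts minimality.

Call $U$ \emph{free} if the congruence $\ker\pr_U$ of $S$ is independent of $\tau$. Then $B'_U=B_U$. If $U$ is not free, Lemma~\ref{lem:cut} gives a cut $\tau_U\geq\ker\pr_U$ of $B$ with
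\begin{equation}
\label{eqn:parallel}
\delta_B\wedge\tau=\delta_B\wedge\tau_U\neq\delta_B.
\end{equation}
Pushing $\tau_U$ to $\bar R_U$ and pulling it back to $R_U$ gives a cut $\tau'_U$ of $B_U$, and $B'_U$ is a block of its restriction. So $B'$ and all $B'_U$ are stable.

It remains to check that $\pr_TB'_U=B'_T$ for $T\subseteq U$. If $U$ is free, so is $T$, and there is nothing to prove. If $T$ is not free, then $B'_U$ is the preimage of $B'_T$ in $B_U$. So let $T$ be free and $U$ not. It suffices to show that the kernel of $R_U\to R_T$ is independent of $\tau'_U$.

Suppose it is not. The kernel $\gamma$ of $R_U\to\bar R_T$ is independent of $\tau'_U$, because $T$ is free. Apply Proposition~\ref{prop:exchange} with $J=T\cap M$, and then Lemma~\ref{lem:centralise}. We obtain $\tau'_U\leq\eta_y$ for some $\eta_y$ which does not collapse $B_U$. Hence $\tau'_U=\eta_y$ and $S/\tau_U\cong A$. The preimage of $\mu$ in $S$ lies strictly above the cut $\tau_U$, so it contains $\delta_B$. Now \eqref{eqn:parallel} and Lemma~\ref{lem:centralise} give $\tau\leq\tau_U$. This makes $A$ a quotient of $\bar A_x$, contrary to assumption.

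\emph{Step 3: a solution.}
By Step 2, each $B_x$ lies in a block of $\mu_x$. Call $y,z\in M$ \emph{tied} if $y=z$ or $R_{\{y,z\}}$ is the graph of a bijection. Since $k\geq3$, this is an equivalence relation and the bijections compose consistently. So we can choose $a\in\prod_xB_x$ respecting them. To prove $a|_U\in B_U$ for all $U$, it is enough to treat the case where no two distinct members of $U$ are tied. We show that then $B_U=\prod_{y\in U}B_y$.

Let $y\in U$ with $|B_y|>1$. Then $y\in M$, and $\eta_y$ is a cut of $B_U$. The kernel $\gamma$ of $R_U\to\bar R_U$ collapses $B_U$. If the kernel of $R_U\to R_{U\setminus\{y\}}$ were not independent of $\eta_y$, then Proposition~\ref{prop:exchange} and Lemma~\ref{lem:centralise} would give $\eta_y\leq\eta_z$ for some $z\in U\cap M$ other than $y$. Both congruences have $|A|$ blocks, so $y$ and $z$ would be tied. Hence $B_U=B_y\times B_{U\setminus\{y\}}$, and induction on $|U|$ finishes the proof.
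\end{proof}

\subsection{Abelian monoliths}

Now let $\mu$ be abelian, and put $\kappa=Z(\mu)\geq\mu$. We regard $\mu\leq A^2$ as an algebra. A suitable quotient of it measures the difference between two $\mu$-related elements.

\begin{lemma}
\label{lem:defect}
There are a surjective homomorphism $d\colon\mu\to G$ and a congruence $\theta\neq0$ of $G$ with the following properties, where the elements $d(a,a)$ are called \defemph{zeros}.
\begin{enumerate}
\item Each block of $\theta$ contains exactly one zero, and $d(a,b)$ is a zero only if $a=b$.
\item Finite products of blocks of $\theta$ are affine.
\item The only reflexive subalgebras of $\theta\leq G^2$ are $0$ and $\theta$.
\item $Z(\theta)=\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d$ be the quotient map for the congruence of $\mu$ generated by the pairs $((a,a),(b,b))$ with $a\mathrel\kappa b$. Let $\theta$ be the kernel of $G\to A/\kappa$, $d(a,b)\mapsto a/\kappa$.

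(1) A unary polynomial of $\mu$ sends $(a,a)$ to $(t(a,\bu),t(a,\bv))$, where $\bu\mathrel\mu\bv$. By the definition of $\kappa$, it sends a generating pair to two diagonal elements or to two off-diagonal ones. Hence $d$ never identifies a diagonal element with an off-diagonal one. This gives (1), and $\theta\neq0$.

(2) The product of all blocks of $\mu$ is abelian, hence affine; let $m$ be its term $x-y+z$. For a block $Y$ of $\mu$, the algebra $d(Y^2)$ is then affine by means of $m$. Let $Y_1,\dots,Y_p$ be blocks of $\mu$ in one block of $\kappa$, let $o$ be the corresponding zero, and let $Y$ be the block containing $c(Y_1,\dots,Y_p)$. The map $g\mapsto c(g,o,\dots,o)$ permutes $d(Y_1^2)$ and sends it into $d(Y^2)$. By cyclicity, $d(Y^2)$ contains every $d(Y_i^2)$. Each block of $\theta$ is thus a directed finite union of sets $d(Y^2)$, so it equals one of them. This proves (2).

(3) A reflexive subalgebra of $\mu$ or of $\theta$ is a congruence, since
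\[
m((a,a),(a,b),(b,b))=(b,a)\quad\text{and}\quad m((a,b),(b,b),(b,e))=(a,e).
\]
So let $0\neq\lambda\leq\theta$ be a congruence. By (2), it relates some zero to another element. Then $\{(a,b)\in\mu\mid d(a,a)\mathrel\lambda d(a,b)\}$ is a nonzero congruence of $A$, and so equals $\mu$. Hence $\lambda=\theta$.

(4) For $a\mathrel\mu b$, $\bu\mathrel\mu\bv$ and a term $t$, consider the polynomial $F(z,\mathbf{w})=m(t(z,\mathbf{w}),t(b,\mathbf{w}),t(b,\bv))$. We have $F(b,\bu)=F(b,\bv)$. As $\mu$ is abelian, $F(a,\bu)=F(a,\bv)$, that is,
\[
m(t(a,\bu),t(b,\bu),t(b,\bv))=t(a,\bv).
\]
Each block of $\theta$ has the form $d(Y^2)$, so this equation also holds in $G$ whenever $a\mathrel\theta b$ and $\bu\mathrel\theta\bv$. It shows that $t(b,\bu)=t(b,\bv)$ implies $t(a,\bu)=t(a,\bv)$ there. Thus $\theta\leq Z(\theta)$.

For the converse it is now enough to consider two zeros $d(a,a)$ and $d(b,b)$ related by $Z(\theta)$. Let $\bu\mathrel\mu\bv$. By (1), the equation $t(a,\bu)=t(a,\bv)$ is equivalent to
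\[
t(d(a,a),d(\bu,\bu))=t(d(a,a),d(\bu,\bv)),
\]
and here $a$ can be replaced by $b$. So $a\mathrel\kappa b$, and the two zeros coincide.
\end{proof}

Let $X$ be an algebra with finitely many surjective homomorphisms $d_e\colon X\to G$. Let $\eta_e$ be the kernel of $d_e$, and $\theta_e$ the preimage of $\theta$; then $\eta_e\prec\theta_e$. Put two indices in the same \defemph{class} if they have the same $\theta_e$, and write $\theta_W$ for the congruence shared by a class $W$. An element of $X$ is \defemph{$W$-null} if every $d_e$ with $e\in W$ sends it to a zero.

\begin{proposition}
\label{prop:abelian}
Suppose that, for every class $W$, every block of $\theta_W$ contains a $W$-null element. Then some element of $X$ is $W$-null for all $W$.
\end{proposition}
\begin{proof}
Put $\eta_W=\bigwedge_{e\in W}\eta_e$. Call $B\leq X$ \emph{good for $W$} if each block of $\theta_W|_B$ contains a $W$-null element. Choose a minimal stable $B$ which is good for all $W$.

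Modulo $\eta_W$, each block of $\theta_W|_B$ embeds in a product of blocks of $\theta$, and so is absorption-free. If an absorbing subalgebra of $B$ meets this block, it therefore covers the block modulo $\eta_W$. Thus absorbing subalgebras of $B$ are good for all $W$, and $B$ is absorption-free.

It suffices to show that every $\eta_e$ collapses $B$, for then any element of $B$ will do. Suppose not. Choose a class $W'$ and a cut $\tau$ of $B$ as follows.
\begin{enumerate}
\item[(a)] If some $\theta_{W'}$ does not collapse $B$, take $\tau\geq\theta_{W'}$.
\item[(b)] Otherwise take $\tau\geq\eta_{e'}$ for some $e'$, and let $W'$ be the class of $e'$.
\end{enumerate}
Let $B'$ be a block of $\tau|_B$ containing a $W'$-null element. It is stable, and in both cases it is good for $W'$. We shall contradict minimality by showing that it is good for every $W\neq W'$.

This is clear if $\theta_W|_B\leq\tau|_B$, since $B'$ is then a union of blocks of $\theta_W|_B$. It is also clear if $\eta_W$ is independent of $\tau$, since $B'/\eta_W=B/\eta_W$. In the remaining case, Proposition~\ref{prop:exchange} with $\gamma=\theta_W$ gives $e\in W$ and $\delta\leq\theta_W\wedge\delta_B$ with $\delta\wedge\tau=\delta\wedge\eta_e\neq\delta$. By Lemmas~\ref{lem:centralise} and~\ref{lem:defect}, we have $d_e(\delta)=\theta$ and $d_e(\tau)\subseteq Z(\theta)=\theta$. Hence $\tau\vee\delta\leq\theta_W$.

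On the other hand, $\theta_{W'}\leq\tau\vee\delta$. This is immediate in case (a). In case (b) we have $\delta\leq\delta_B\leq\theta_{W'}$ and $\delta\not\leq\eta_{e'}$, so $\theta_{W'}=\eta_{e'}\vee\delta$. Therefore $\theta_{W'}\leq\theta_W$. Both have $|G/\theta|$ blocks, so $W=W'$, and the remaining case does not occur.
\end{proof}

\section{The dichotomy}
\label{sec:dichotomy}

\subsection{An algorithm for CSPs over algebras}

We first explain how to test the hypothesis of Proposition~\ref{prop:abelian}.

\begin{lemma}
\label{lem:list}
Let $Y\leq C_1\times\dots\times C_n$, with the $C_i$ given explicitly. Suppose that an oracle tells us whether a given prefix extends to an element of $Y$. Then we can compute in polynomial time a list of elements of $Y$ such that, for every homomorphism $\varphi$ from $Y$ to an affine algebra, $\varphi(Y)$ is the least coset containing the image of the list.
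\end{lemma}
\begin{proof}
Let $Q=\pr_1Y$, and let $Y_q$ be the fibre over $q\in Q$. Add one element of each $Y_q$ to the list, finding it one coordinate at a time.

The image $\varphi(Y_q)$ is a coset of a subgroup $L_q$ with $hL_q=L_q$. Applying $c$ to fibres shows that $L_{c(q_1,\dots,q_p)}$ contains every $L_{q_i}$. Start with any $q^*\in Q$, and replace it by $c(q^*,q,\dots,q)$ for each $q\in Q$ in turn. Then $L_{q^*}$ contains all $L_q$, whatever $\varphi$ is. So $\varphi(Y)$ is the least coset containing $\varphi(Y_{q^*})$ and the images of the listed elements. Continue with $Y_{q^*}$ and the next coordinate. After $n$ rounds the fibre is a single listed element.
\end{proof}

Let $\cat{K}$ be a finite set of pairwise non-isomorphic algebras, closed under subalgebras and quotients up to isomorphism. An instance of $\CSP_l(\cat{K})$ has variables $x$ with domains $A_x$ from $\cat{K}$, and constraints $C=(U,R_C)$ with $|U|\leq l$ and $R_C\leq\prod_{x\in U}A_x$.

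\begin{theorem}
\label{thm:algorithm}
For all such $\cat{K}$ and all $l\geq1$, the problem $\CSP_l(\cat{K})$ is in P.
\end{theorem}
\begin{proof}
We use induction on $|\cat{K}|$, for all $l$ at once. Let $A$ be a largest member of $\cat{K}$; we may assume $|A|>1$. The set $\cat{K}'=\cat{K}\setminus\{A\}$ is closed under subalgebras and quotients, so instances of bounded arity over $\cat{K}'$ can be decided in polynomial time.

If $A$ has no monolith, it has nonzero congruences $\alpha,\beta$ with $\alpha\wedge\beta=0$. Replace each variable with domain $A$ by two variables, constrained to the image of $A$ in $A/\alpha\times A/\beta$. This gives an equivalent instance of $\CSP_{2l}(\cat{K}')$.

So let $A$ have a monolith $\mu$, and use the notation of Section~\ref{subsec:nonabelian}. All $\bar A_x$ belong to $\cat{K}'$. The procedures below shrink domains and relations to subalgebras without losing any solution, and reject if one becomes empty. The set $M$ is updated whenever a domain shrinks. Only polynomially many such changes can occur.

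\emph{Case 1: $\mu$ is not abelian.}
Fix $k\geq\max\{3,l\}$ such that one term of arity at most $k$ witnesses all absorptions in $\cat{K}$. For $|U|\leq k$, let $R_U$ consist of the assignments on $U$ satisfying all constraints inside $U$. Let $S$ be the set of $s\in\prod_x\bar A_x$ with $s|_U\in\bar R_U$ for all $U$. Delete a tuple from $R_U$ if one of its restrictions has been deleted, if it does not extend to some $R_{U'}$ with $U'\supseteq U$, or if its reduction does not extend to an element of $S$. The last test is an instance of $\CSP_k(\cat{K}')$. Keep $A_x=R_{\{x\}}$, and apply each test to a whole relation at a time, so that the relations remain subalgebras. When nothing more can be deleted, accept. This is correct by Proposition~\ref{prop:nonabelian}.

\emph{Case 2: $\mu$ is abelian.}
Let $X\subseteq\prod_xA_x\times\prod_CR_C$ consist of the families $((a_x),(r_C))$ such that $a_x\mathrel{\mu_x}r_C(x)$ whenever $x$ occurs in $C$. Whether $X$ has an element with some coordinates in prescribed subalgebras is an instance over $\cat{K}'$, because the coordinates interact only modulo the $\mu_x$. So we can compute projections of $X$ to one or two coordinates. Shrink the instance until $X$ projects onto every $R_C$, and every $R_C$ onto the domains of its variables.

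For each pair $e=(C,x)$ with $x\in M$ occurring in $C$, define $d_e\colon X\to G$ by taking the value $d(a_x,r_C(x))$. This is onto, since $r_C(x)$ takes every value and $a_x$ can move freely within its block. An element of $X$ which is $W$-null for all $W$ has $a_x=r_C(x)$ throughout, and so gives a solution. Conversely, each solution gives such an element. The classes $W$ can be read off from the projections of $X$ to pairs of variables.

For each class $W$, fix some $(C,x)\in W$. A block $Y$ of $\theta_W$ is obtained by confining $a_x$ to a block of $\kappa$. The map $(d_e)_{e\in W}$ sends $Y$ into a product of blocks of $\theta$, which is affine. By Lemma~\ref{lem:list} we can compute generators of the image. Testing whether it contains the tuple of zeros is then a system of linear equations over fixed finite abelian groups.

If all these tests succeed, accept; this is correct by Proposition~\ref{prop:abelian}. Otherwise, for some $W$, the union of the successful blocks of $\kappa$ is a proper subset of $A$. It is empty or a subalgebra, because the $W$-null elements are closed under $c$, and it contains the value at $x$ of every solution. Replace $A_x$ by it and start again.
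\end{proof}

\subsection{The dichotomy theorem for TVCSPs}

Two more classical results connect our algebras with Siggers operations.

\begin{theorem}
\label{thm:classical}
\leavevmode
\begin{enumerate}
\item \textup{(Cyclic terms \cite{BK12}.)} An idempotent Taylor operation on a finite set, and in particular an idempotent Siggers operation, generates a term operation of some arity $p\geq2$ which is invariant under cyclic shifts of its arguments.
\item \textup{(Hardness \cite{BJK05}, in the form provided by \cite{Sig10,KMM14}; see \cite{BKW17}.)} If a finite set $\Gamma$ of relations on a finite set has no Siggers polymorphism, then $\CSP(\Gamma)$ is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proposition}
\label{prop:CSP}
If a finite set $\Gamma$ of relations on $D$ has a Siggers polymorphism $f$, then $\CSP(\Gamma)$ is in P.
\end{proposition}
\begin{proof}
Take a unary polymorphism $g$ whose image $D_0$ is as small as possible. Every satisfiable instance has a solution with values in $D_0$. The polymorphism $u(a)=g(f(a,a,a,a))$ permutes $D_0$ by minimality, so some power $u^j$ inverts it there. Then $u^j\circ g\circ f$ restricts to an idempotent Siggers operation on $D_0$, which preserves the restrictions of the members of $\Gamma$. By Theorem~\ref{thm:classical}(1), $D_0$ carries an algebra structure for which each such restriction is empty or a subalgebra of a power. Apply Theorem~\ref{thm:algorithm} to the quotients of subalgebras of $D_0$.
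\end{proof}

\begin{theorem}[\cite{FIK21}]
\label{thm:TVCSP}
For a finite set $\cat{D}$ of $\Rbar$-valued relations on a finite set $D$, the problem $\TVCSP(\cat{D})$ is in P if there is a Siggers operation $f$ on $D$ such that $(f,0)$ is an $\Rbar$-valued polymorphism of $\cat{D}$. If there is none, it is NP-hard.
\end{theorem}
\begin{proof}
The case $D=\emptyset$ is trivial. Let $\Gamma$ consist of the sets $\rho^w=\{\mathbf{d}\mid\rho(\mathbf{d})\leq w\}$, where $\rho\in\cat{D}$ and $w<\infty$ is a value of $\rho$. Inequality \eqref{eqn:polymorphism} implies that $f$ preserves these sets. The converse follows by taking $w$ to be the right-hand side of \eqref{eqn:polymorphism}, whenever this is not $\infty$.

Suppose that $f$ exists. Then $\CSP(\Gamma)$ is in P by Proposition~\ref{prop:CSP}. The optimum is $\pm\infty$ or one of the polynomially many numbers $\rho(\mathbf{d})-\sigma(\mathbf{x})$ with $\mathbf{x}\in\dom\sigma$. For each candidate $v$, the inequality $\Opt(I)\leq v$ says that some assignment maps each $\mathbf{x}\in\dom\sigma$ into
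\[
\{\mathbf{d}\mid\rho(\mathbf{d})-\sigma(\mathbf{x})\leq v\},
\]
for every $(k,\sigma,\rho)\in\cat{C}$. Subtraction is monotone in its first argument, so this set is empty, full or a member of $\Gamma$. We can therefore test all candidates and return the least successful one.

Suppose that no $f$ exists. Then $\CSP(\Gamma)$ is NP-hard by Theorem~\ref{thm:classical}(2). Replace each constraint ``$s(\mathbf{x})\in\rho^w$'' by the triple $(k,\sigma,\rho)$, where $\sigma$ is $w$ at $\mathbf{x}$ and $\infty$ elsewhere. We have $u-w\leq0$ if and only if $u\leq w$, also when $w=-\infty$. So the given instance is satisfiable if and only if the new instance $I$ has $\Opt(I)\leq0$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Ant26} Anthropic. Note \texttt{000141-simple-tractable-csp-algorithm}, \url{https://github.com/anthropics/crypto-notes}, 2026. As cited in \cite{Zhu26}.

\bibitem{BP75} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.} 143, 1975.

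\bibitem{BK12} L.~Barto and M.~Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Log. Methods Comput. Sci.} 8(1), 2012.

\bibitem{BK14} L.~Barto and M.~Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{J. ACM} 61(1), 2014.

\bibitem{BKS15} L.~Barto, M.~Kozik and D.~Stanovsk\'y. Mal'tsev conditions, lack of absorption, and solvability. \emph{Algebra Universalis} 74, 2015.

\bibitem{BKW17} L.~Barto, A.~Krokhin and R.~Willard. Polymorphisms, and how to use them. In \emph{The Constraint Satisfaction Problem: Complexity and Approximability}, Dagstuhl Follow-Ups 7, 2017.

\bibitem{Bod26} M.~Bodirsky. Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838.

\bibitem{Bul17} A.~A. Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proc. FOCS}, 2017. arXiv:1703.03021.

\bibitem{Bul20} A.~A. Bulatov. A dichotomy theorem for nonuniform CSPs simplified. arXiv:2007.09099.

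\bibitem{BD06} A.~Bulatov and V.~Dalmau. A simple algorithm for Mal'tsev constraints. \emph{SIAM J. Comput.} 36(1), 2006.

\bibitem{BJK05} A.~Bulatov, P.~Jeavons and A.~Krokhin. Classifying the complexity of constraints using finite algebras. \emph{SIAM J. Comput.} 34(3), 2005.

\bibitem{FM87} R.~Freese and R.~McKenzie. \emph{Commutator Theory for Congruence Modular Varieties}. Cambridge University Press, 1987.

\bibitem{FIK21} S.~Fujii, Y.~Iwamasa and K.~Kimura. Quantaloidal approach to constraint satisfaction. In \emph{Proc. ACT 2021}. arXiv:2107.01778.

\bibitem{HM88} D.~Hobby and R.~McKenzie. \emph{The Structure of Finite Algebras}. Contemporary Mathematics 76, AMS, 1988.

\bibitem{KMM14} K.~Kearnes, P.~Markovi\'c and R.~McKenzie. Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. \emph{Algebra Universalis} 72, 2014.

\bibitem{Sig10} M.~H. Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. \emph{Algebra Universalis} 64, 2010.

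\bibitem{Wil} R.~Willard. Abelian congruences and similarity in varieties with a weak difference term. Preprint.

\bibitem{Zhu20} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67(5), 2020.

\bibitem{Zhu24} D.~Zhuk. A simplified proof of the CSP Dichotomy Conjecture and XY-symmetric operations. arXiv:2404.01080.

\bibitem{Zhu26} D.~Zhuk. Universal algorithms for the Constraint Satisfaction Problem. arXiv:2612.39321.

\end{thebibliography}

\end{document}
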